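# Heterogeneity for a Computational Win: Thresholds for Efficient Federated Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering in high dimension has a statistical–computational gap. We ask whether the heterogeneity of a federated network narrows this gap, even for a server that sees all the data. We consider $n$ Gaussian points from $k$ clusters in dimension $d\ge n$, where each device holds $m$ points from $k'\le\sqrt k$ random clusters. Up to logarithmic factors, heterogeneity leaves the statistical threshold unchanged and moves the computational threshold for the separation $\Delta$ to

$$\frac{\Delta^4}{d}\asymp\frac{1}{1+\frac{n}{kk'}}+\frac{1}{\big(1+\frac{m}{k'^2}\big)\big(1+\frac{n}{k^2}+\frac{m}{k'^2}\big)}.$$

Above this threshold we recover the clustering exactly, in polynomial time when $k'\le k^{1/2-\varepsilon}$. Below it we prove that low-degree polynomials fail. Thus heterogeneity helps precisely when $k'\ll\sqrt m$. Our method, 1-FED, is one-shot, and each device uploads only the mean of its data. It can succeed when no device could cluster its own points. We also determine the threshold for worst-case networks, where the better of pooled and local clustering is optimal.

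## 1 Introduction

Dennis, Li and Smith (2021) observed that heterogeneity can help federated clustering. They call a network heterogeneous if each device holds data from at most $k'\le\sqrt k$ of the $k$ clusters. Their method, $k$-FED, clusters each device separately and merges the local centers. For many pairs of clusters, it requires less separation than the centralized analysis on which it builds.

That result compares two sufficient conditions. It leaves open whether the problem itself has become easier. Suppose the server has every point and knows which device it came from. Can it efficiently solve instances that would be intractable if the data were spread in an IID fashion?

We study this question in high dimension, where efficient algorithms have room to improve. For unit-variance Gaussian clusters, the relevant signal strength is $s=\Delta^4/d$. Ignoring logarithms, exhaustive search succeeds once $s\gtrsim k/n$, while efficient methods appear to need $s\gtrsim\min(1,k^2/n)$. A network offers an obvious second option, which is to cluster on each device, at $s\gtrsim\min(1,k'^2/m)$. The issue is whether anything beats both options.

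**Contributions.** For random networks, we show that the gains from the two options can multiply. Our one-shot method, 1-FED, reverses the order of the two stages of $k$-FED. The server first learns which clusters each device holds, using only the device means, and points are labeled afterwards. The required separation can be polynomially smaller than that of the best known algorithms, whether they are run on the pooled data or on the devices. We prove a matching low-degree lower bound that allows unlimited communication. For worst-case networks, we prove in the same sense that nothing beats both options. Finally, we show that the statistical threshold does not move, so the benefit is computational.

## 2 Background and Related Work

**Centralized Clustering.** Lesieur et al. (2016) predicted the gap in high dimension. Giraud and Verzelen (2019) reached $s\asymp k^2/n$ with a semidefinite program. For $d\ge n$, Even, Giraud and Verzelen (2024) found the statistical threshold and a low-degree lower bound that matches the known algorithms. Later work treats smaller dimensions (Even et al., 2025; Carpentier and Verzelen, 2026a,b) and missing entries (Even, 2026). These works concern centralized data, with no grouping of points into devices.

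Our lower bounds start from the cumulant inequality of Schramm and Wein (2022). We integrate out the centers as Even et al. (2025) do, and count connected graphs in the manner of Luo and Gao (2024). The new ingredients are cumulant bounds for labels that depend on one another through the devices.

**Dictionary Learning and Grouped Data.** A device mean is a noisy sparse combination of centers, so part of our task is dictionary learning. We take the overlap graph and the common-neighbor test from Arora, Ge and Moitra (2014); see also Agarwal et al. (2017). They build the graph from raw inner products. In part of our range these inner products are dominated by noise, and we recover the graph from a learned bilinear form. Learning a subspace from many small batches also appears in Kong et al. (2020), where each batch comes from a single component. Our use of independent copies in spectral steps follows McSherry (2001) and Vu (2018).

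**Federated Clustering.** The closest work is Dennis et al. (2021). Their guarantee needs no generative model. For the Gaussian data considered here, it requires $\Delta\gtrsim k'\sqrt{dk'/m}$ for clusters that share a device. Later methods handle unknown numbers of clusters (Ibrahim et al., 2026; Goyal et al., 2026) and also begin by fitting clusters locally. We know of no earlier work that determines how heterogeneity changes the computational threshold of clustering.

## 3 1-FED: Preliminaries and Main Results

Section 3.1 recalls the centralized thresholds and the low-degree framework. Section 3.2 presents the method and the main results. All proofs are in Appendix A.

### 3.1 Centralized Clustering in High Dimension

The data matrix $A\in\mathbb R^{n\times d}$ has rows $A_i=\mu_{c_i}+\xi_i$. Here $c_i\in[k]$ is the cluster of point $i$, and the $\xi_i\sim N(0,I_d)$ are independent. *Exact recovery* means finding all the $c_i$ up to a permutation of $[k]$.

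**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. Let $s=\Delta^4/d$, $L=\log n$ and $\Lambda=L^{C_0}$, where $C_0$ is a large absolute constant. Throughout, $n$ is large, and *with high probability* (w.h.p.) means with probability $1-n^{-\omega(1)}$.

For $d\ge n$ and clusters of comparable sizes, exact $k$-means achieves exact recovery with probability $1-O(n^{-2})$ once $s\ge CL^2k/n$. For IID labels, the threshold for efficient clustering is $1/(1+n/k^2)$, up to logarithms. Both statements are due to Even et al. (2024). The lower bound in the second has the following meaning.

Let $x$ be the indicator that points 1 and 2 lie in the same cluster, and define

$$\mathrm{Corr}_D^2=\mathbb E x^2-\inf_{\deg f\le D}\mathbb E\,(f(A)-x)^2 .$$

A perfect estimator would attain $\mathbb Ex^2=1/k$, and a constant attains $(\mathbb Ex)^2=1/k^2$. Failure at polylogarithmic degree is standard evidence of hardness. It is not a lower bound against all polynomial-time algorithms. We write $\kappa$ for the joint cumulant.

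**Lemma 1** (Schramm and Wein, 2022, Theorem 2.2). *Let $A=\Theta+G$, where $G$ has independent $N(0,1)$ entries and is independent of $(x,\Theta)$, and $(x,\Theta)$ has finite moments. Then*

$$\mathrm{Corr}_D^2\le\sum_{j=0}^D\frac1{j!}\sum_{(i_1,u_1),\dots,(i_j,u_j)\in[n]\times[d]}\kappa(x,\Theta_{i_1u_1},\dots,\Theta_{i_ju_j})^2 .$$

### 3.2 1-FED: Method and Main Result

**Notation.** There are $Z$ devices with $m$ points each, so $n=Zm$. A local cluster typically has $\ell=m/k'$ points, and a cluster typically appears on $m_0=Zk'/k$ devices. Put

$$\alpha=\frac n{k^2},\qquad\beta=\frac m{k'^2},\qquad\gamma=\frac n{kk'}=\beta m_0,\qquad p=\frac{k'^2}k .$$

We assume $2\le k'\le\sqrt k$ and $\ell,m_0\ge L^2$. Unless stated otherwise, $d\ge n$. The parameters $k,k',\Delta$ are known. Points 1 and 2 lie on different devices, and every estimator knows the device of each point.

**Definition 1 (Random network).** Each device $z$ has $k'$ *slots*, with uniform labels $a_{z1},\dots,a_{zk'}\in[k]$. Each point $i$ on device $z$ picks a uniform slot $b_i\in[k']$ and belongs to cluster $c_i=a_{zb_i}$. The centers are $\mu_r\sim N(0,\frac{\Delta^2}dI_d)$. All these choices are independent. Device $z$ *holds* cluster $r$ if one of its slots has label $r$, and $\mathcal Z_r$ is the set of devices that hold $r$.

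**Method Description.** The *overlap graph* joins two devices if they hold a common cluster. Every device counts as its own neighbor. The server estimates this graph, extracts the sets $\mathcal Z_r$, and returns to each device one vector for each cluster that it holds. Let $t=1+\lceil\log k/\log(1/p)\rceil$.

We sometimes *split* a matrix $X=\Theta+G$ with standard Gaussian noise. Draw standard Gaussian matrices $G_1',G_2',G_3'$ with average $\bar G'$, and set $X_u=X+\sqrt3(G_u'-\bar G')$. Then $X_u=\Theta+\sqrt3G_u$, where $G_1,G_2,G_3$ are independent and standard Gaussian.

> **Algorithm 1: 1-FED**
>
> 1. Each device $z$ sends $y_z=m^{-1/2}\sum_{i\text{ on }z}A_i$.
> 2. The server joins $z\ne z'$ if $\hat O_{zz'}\ge1/2$, where the score $\hat O_{zz'}$ is defined as follows.
>    - If $\alpha\le\beta$, then $\hat O_{zz'}=\langle y_z,y_{z'}\rangle/(\beta\Delta^2)$.
>    - If $\alpha>\beta$, let $h=\lfloor Z/6\rfloor$ and $g=hk'/k$. Fix three disjoint groups, each made of $h$ disjoint pairs of devices, and use a group containing neither $z$ nor $z'$. Let $Y$ have one row $(y_{z_1}-y_{z_2})/\sqrt2$ for each of its pairs. Split $Y$ into $Y_1,Y_2,Y_3$, and let $P$ project onto the top $k$ left singular vectors of $Y_1$. Then $\hat O_{zz'}=y_z^\top Y_2^\top PY_3\,y_{z'}/(\beta^2\Delta^4g)$.
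> 3. For every set $\tau$ of $t$ devices, let $N(\tau)$ be its set of common neighbors. If $m_0/2\le|N(\tau)|\le3m_0/2$, record the set of devices with at least $m_0/2$ neighbors in $N(\tau)$. Call the distinct recorded sets $\hat{\mathcal Z}_1,\hat{\mathcal Z}_2,\dots$
> 4. For each $r$ and $z\in\hat{\mathcal Z}_r$, send $r$ and $\nu_r^{(z)}=\sum_{z'\in\hat{\mathcal Z}_r\setminus\{z\}}y_{z'}$ to device $z$. The device gives point $i$ the label that maximizes $\langle A_i,\nu^{(z)}_r\rangle$.

**Theorem 1 (Main theorem).** *For a random network, let*

$$s^*=\frac1{1+\gamma}+\frac1{(1+\beta)(1+\alpha+\beta)} .$$

*(a) If $k'\le\sqrt{k/\Lambda}$ and $s\ge3\Lambda^2s^*$, then exact recovery is achieved w.h.p. in time $n^{O(t)}d$. This is polynomial when $k'\le k^{1/2-\varepsilon}$ for a fixed $\varepsilon>0$.*

*(b) If $s\le s^*/(32L^2(D+2)^{34})$, then $\mathrm{Corr}_D^2\le\frac3{k'^2}\,\mathbb Ex^2$.*

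The ratio of $s^*$ to the statistical threshold $k/n$ measures the gap. For IID data this ratio is of order $\min(k,n/k)$. Substituting in the formula for $s^*$ gives the following.

**Corollary 1.** *If $k'\ge\sqrt m$, then $s^*$ has the same order as the IID threshold. If $k'\le\sqrt m$, then*

$$\frac{s^*}{k/n}\asymp k'+\min\Big(\frac k\beta,\ \frac{n}{k\beta^2}\Big).$$

*In particular, once $m\ge kk'$ the gap is of order $k'$, as though there were only $k'$ clusters.*

So the size of the benefit is governed by $k'/\sqrt m$. The condition $k'\le\sqrt k$ has a different role, which is to keep the overlap graph sparse.

The two terms of $s^*$ correspond to two tasks: labeling the points, and learning which clusters each device holds. The next two theorems treat these tasks separately.

**Theorem 2.** *Consider a random network with $\beta\ge1$, $m_0\ge\Lambda$ and $p\le1/\Lambda$. In place of $d\ge n$, assume only $d\ge\max(Z,k)$.*

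*(a) If $s\beta\max(\alpha,\beta)\ge\Lambda$, then w.h.p. Step 3 records exactly the sets $\mathcal Z_1,\dots,\mathcal Z_k$.*

*(b) If also $s\gamma\ge\Lambda$ and $\Delta^4\ge\Lambda k'^2$, then w.h.p. 1-FED achieves exact recovery.*

**Theorem 3.** *The following hold for a random network in every dimension.*

*(a) If $\zeta_1=(D+2)^{34}s(1+\beta)(1+\alpha+\beta)\le\frac12$, then $\mathrm{Corr}_D^2\le(1+2\zeta_1)/k^2$.*

*(b) If $\zeta_2=2L^2(D+2)^8s(1+\gamma)\le\frac12$, then*

$$\mathrm{Corr}_D^2\le(1+2\zeta_2)\,\mathbb E\big[\mathbb E[x\mid a]^2\big]+n^{-\omega(1)} .$$

*This holds even if the coefficients of the polynomial may depend on the slot labels $a$. Moreover, $\mathbb E[\mathbb E[x\mid a]^2]\le2/(kk'^2)$.*

For small $\zeta_1$, polynomials do essentially no better than a constant. For small $\zeta_2$, they do essentially no better than a guess based on the slot labels alone.

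**Practical benefits of 1-FED.**

- *One-shot:* each device sends one vector and receives at most $k'$.
- *No local clustering:* a device computes only a sum and some inner products.
- *No local cluster counts:* a device need not know how many clusters it holds, since Step 3 determines this.

## 4 Applications

### 4.1 Arbitrary Networks

The analysis of $k$-FED allows arbitrary centers and partitions. In that generality, the device means may carry no useful information.

**Definition 2.** A network is *balanced* if its centers are at pairwise distance at least $\Delta$, every cluster has at least $n/(2k)$ points, and every device has at most $k'$ nonempty local clusters, each with at least $m/(2k')$ points. A *mirrored network* is a random network with $A_i=\epsilon_i\mu_{c_i}+\xi_i$, for independent uniform signs $\epsilon_i$. Its clusters are indexed by the pairs $(c_i,\epsilon_i)$.

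By Chernoff and $\chi^2$ bounds, a random network is balanced w.h.p. So is a mirrored network, with $(2k,2k')$ in place of $(k,k')$.

**Theorem 4.** *(a) If $s\ge\Lambda/\max(1,\alpha,\beta)$, then a polynomial-time algorithm achieves exact recovery w.h.p. on every balanced network. It either ignores the devices, or clusters each device and merges the local means.*

*(b) For a mirrored network, if $\zeta_3=(D+2)^{34}s(1+\alpha+\beta)\le\frac12$, then $\mathrm{Corr}_D^2\le(\mathbb Ex)^2+2\zeta_3/k^2$.*

The worst-case threshold is therefore $1/(1+\alpha+\beta)$. When $\beta\ge\max(1,\alpha)$, the one-shot design of $k$-FED, with a sharper local solver, matches what low-degree methods can do with the entire data set.

### 4.2 The Benefit Is Computational

**Proposition 1.** *In a random network with $sn/k=o(1)$, every estimator achieves exact recovery with probability at most $0.8+o(1)$.*

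Together with the guarantee for exact $k$-means, this shows that the statistical threshold remains $k/n$. The table gives the thresholds for $s$ in four examples, up to logarithms.

| $k'$ | $m$ | $n$ | Efficient, IID | Efficient, worst case | Efficient, random | Statistical |
|---|---|---|---|---|---|---|
| $k^{1/4}$ | $k^{1/2}$ | $k^2$ | $1$ | $1$ | $1$ | $k^{-1}$ |
| $k^{1/4}$ | $k^{3/4}$ | $k^2$ | $1$ | $k^{-1/4}$ | $k^{-1/2}$ | $k^{-1}$ |
| $k^{1/4}$ | $k$ | $k^3$ | $k^{-1}$ | $k^{-1}$ | $k^{-3/2}$ | $k^{-2}$ |
| $2$ | $k^{1/2}$ | $k^2$ | $1$ | $k^{-1/2}$ | $k^{-1}$ | $k^{-1}$ |

The first network is heterogeneous in the sense of Dennis et al., yet gains nothing. In the last, the gap closes. The proof of Proposition 1 also shows that a device working alone needs $s\gtrsim k'/m$. In the last two rows, 1-FED succeeds polynomially below this level.

### 4.3 Personalization and Client Selection

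Dennis et al. apply clustering to personalization and client selection, where the sets $\mathcal Z_r$ are useful in their own right. By Theorem 2(a), recovering these sets does not require $s\gamma\gtrsim1$. Hence, under the hypotheses of that theorem, there is an intermediate phase

$$\frac1{\beta(\alpha+\beta)}\ll s\ll\frac1\gamma .$$

In this phase the server learns exactly which clusters every device holds. By Theorem 3(b), low-degree methods still cannot label the points.

## 5 Conclusion

In high dimension, heterogeneity can reduce the statistical–computational gap of clustering from $k$ to $k'$, and one vector per device suffices to obtain this gain. Our thresholds are tight up to logarithmic factors, and our hardness results concern low-degree polynomials. We leave open the sharp constants, the threshold for $d<n$, and the case $k'\gg\sqrt k$, in which the overlap graph is nearly complete.

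## A Proofs

The notation $\tilde O$ hides a power of $L$ whose exponent does not depend on $C_0$. A quantity is *negligible* if it is $\tilde O(\Lambda^{-1/4})$, in spectral norm for matrices. We choose $C_0$ so that each negligible quantity below is $o(1)$. Estimates on random quantities hold w.h.p., and union bounds over polynomially many events are left implicit.

We use the scalar and matrix Bernstein inequalities and three standard Gaussian facts (Vershynin, 2018).

- **(G1)** If $u,v\in\mathbb R^d$ have IID centered Gaussian coordinate pairs with variances $\sigma_u^2,\sigma_v^2$, then $\langle u,v\rangle=\mathbb E\langle u,v\rangle\pm\tilde O(\sigma_u\sigma_v\sqrt d)$.
- **(G2)** A standard Gaussian $h\times d$ matrix $G$ has $\|G\|=\tilde O(\sqrt{h+d})$. If $h\le d$, then $\|GG^\top-dI\|=\tilde O(\sqrt{hd})$.
- **(G3)** For a fixed $H$ and independent standard Gaussian vectors, $\eta^\top H\eta'=\tilde O(\|H\|_F)$.

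### A.1 Proving Theorem 1 (Main Theorem)

We deduce the main theorem from Theorems 2–4, which are proved in the following subsections.

*Proof.* (a) Suppose $\beta\ge1$ and $m_0\ge\Lambda$. Then $s^*\ge1/(2\gamma)$ and $s^*\ge1/(6\beta\max(\alpha,\beta))$. Also $\Delta^4=sd\ge\Lambda n/\gamma\ge\Lambda k'^2$. So Theorem 2 applies. Step 3 examines at most $Z^t$ sets, which gives the running time.

Otherwise $\beta<1$ or $\gamma<\Lambda\beta$. In either case $s^*\ge1/(\Lambda(1+\alpha+\beta))$, so Theorem 4(a) applies.

(b) One of the two terms of $s^*$ is at least $s^*/2$. Hence $\zeta_1\le1/8$ or $\zeta_2\le1/8$. Since $k\ge k'^2$, Theorem 3 gives $\mathrm{Corr}_D^2\le2.5/(kk'^2)+n^{-\omega(1)}\le3/(kk'^2)$. ∎

### A.2 Analysis of 1-FED (Theorem 2)

We begin with a lemma on singular subspaces that needs no upper bound on the signal.

**Lemma 2.** *Let $X=\Theta+\sqrt3G\in\mathbb R^{h\times d}$, with $\operatorname{rank}\Theta\le k_0\le h\le d$. If $P$ projects onto the top $k_0$ left singular vectors of $X$, then $\|(I-P)\Theta\|^2=\tilde O(\sqrt{hd})$.*

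*Proof.* Rotate $\mathbb R^d$ so that $\Theta$ is supported on the first $k_0$ columns. Let $F$ and $G_0$ consist of those columns of $X$ and $G$. Then

$$XX^\top-3dI=FF^\top+E,\qquad E=3(GG^\top-dI)-3G_0G_0^\top .$$

By (G2), $\|E\|=\tilde O(\sqrt{hd})$. By Weyl's inequality, all eigenvalues of $FF^\top+E$ after the first $k_0$ are at most $\|E\|$. So a unit vector $v$ in the range of $I-P$ has $|F^\top v|^2\le2\|E\|$. Finally, $|\Theta^\top v|\le|F^\top v|+\sqrt3\|G_0\|$ and $\|G_0\|^2=\tilde O(h)$. ∎

Let $\ell\omega_{zj}$ be the number of points in slot $j$ of device $z$. We condition on the slot choices $b$, and may assume that every $\omega_{zj}\in[0.99,1.01]$. Let $M\in\mathbb R^{k\times d}$ have rows $\mu_r$, and let $W_z=\sum_j\omega_{zj}\mathbf e_{a_{zj}}\in\mathbb R^k$. Then

$$y_z=\sqrt\beta\,M^\top W_z+\eta_z,$$

where the $\eta_z$ are independent standard Gaussian vectors. The entries of $W_z$ sum to exactly $k'$. W.h.p. no label fills more than $L^2$ slots of a device, so $|W_z|_\infty\le2L^2$ and $|W_z|^2=\tilde O(k')$. The number $O_{zz'}=\langle W_z,W_{z'}\rangle$ is at least $0.98$ on edges of the overlap graph and is zero otherwise.

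**Lemma 3.** *For a fixed matrix $E$ and $z\ne z'$, we have $W_z^\top EW_{z'}=\tilde O(\|E\|)$.*

*Proof.* For a fixed $v$, the quantity $\langle v,W_z\rangle$ is a sum of $k'$ independent terms. Bernstein's inequality gives

$$\langle v,W_z\rangle=\tfrac{k'}k\langle v,\mathbf 1\rangle\pm\tilde O\big(\sqrt{k'/k}\,|v|+|v|_\infty\big).\tag{1}$$

This is $\tilde O(|v|)$, because $k'\le\sqrt k$. Apply this bound, for device $z'$, to the rows of $E$ and to $E^\top\mathbf 1$. The vector $v=EW_{z'}$ then has $|v|_\infty=\tilde O(\|E\|)$ and $\langle v,\mathbf 1\rangle=\tilde O(\sqrt k\|E\|)$. It also has $|v|=\tilde O(\sqrt{k'}\|E\|)$. Since $v$ is independent of $W_z$, a further use of (1) proves the claim. ∎

We prove Theorem 2 in three parts:

1. Step 2 finds the overlap graph exactly (Lemma 4).
2. Given this graph, Step 3 finds the sets $\mathcal Z_r$ (Lemma 5).
3. Given these sets, Step 4 labels every point correctly (Lemma 6).

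Parts 2 and 3 are statements about the true graph and the true sets, so reusing the data causes no difficulty.

**Lemma 4.** *Under the hypotheses of Theorem 2(a), for all $z\ne z'$ there is $\theta\in[1,1.01]$ such that $\hat O_{zz'}-\theta O_{zz'}$ is negligible.*

*Proof.* Suppose first that $\alpha\le\beta$. Given the labels, the coordinates of $y_z$ have variance $1+\beta\Delta^2|W_z|^2/d$, and $\mathbb E\hat O_{zz'}=O_{zz'}$. By (G1), the error is $\tilde O((s\beta^2)^{-1/2}+k'/\sqrt d)$. This is negligible, since $k'/\sqrt d\le\sqrt p$.

Now suppose that $\alpha>\beta$, so that $s\alpha\beta\ge\Lambda$. We have $g\asymp m_0$ and $m_0^2/Z=m_0k'/k=\alpha/\beta$. It follows that

$$\frac{k'}{m_0}\le p,\qquad\frac kd\le\frac kZ\le p,\qquad\beta\Delta^2\ge\sqrt{\frac{\beta Z}\alpha}=\frac k{k'} .\tag{2}$$

In particular, $k\le h\le d$. Write $Y_u=\sqrt\beta\,VM+\sqrt3G_u$, where $V$ has rows $(W_{z_1}-W_{z_2})/\sqrt2$.

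*The signal.* Let $\Pi=I-\mathbf 1\mathbf 1^\top/k$. The rows of $V$ are independent and centered, and $W_z$ has covariance $(\sum_j\omega_{zj}^2/k)\Pi$. Hence $\mathbb EV^\top V=\theta g\Pi$ for some $\theta\in[1,1.01]$. Truncating the rows at squared norm $\tilde O(k')$ changes this expectation by $n^{-\omega(1)}$, and w.h.p. changes no row. The matrix Bernstein inequality then gives

$$\|V^\top V-\theta g\Pi\|=\tilde O(\sqrt{gk'}+k').$$

By (2), $V^\top V/g-\theta\Pi$ is negligible. By (G2) and (2), so is $MM^\top/\Delta^2-I$. Lemma 2 now yields

$$\frac{\|(I-P)V\|^2}g=\tilde O\Big(\frac{\sqrt{Zd}}{\beta\Delta^2m_0}\Big)=\tilde O\big((s\alpha\beta)^{-1/2}\big).$$

Therefore $V^\top PV/g-\theta\Pi$ is negligible.

*The learned form.* Write $P=UU^\top$, where $U$ has $k$ orthonormal columns. For $u=2,3$, put

$$F_u=\frac{U^\top Y_u}{\beta\Delta^2\sqrt g},\qquad R_u=\sqrt\beta\,F_uM^\top=\frac{U^\top V}{\sqrt g}\cdot\frac{MM^\top}{\Delta^2}+\frac{\sqrt3\,U^\top G_uM^\top}{\sqrt{\beta g}\,\Delta^2}.$$

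Given $U,V,M$, the matrix $U^\top G_u$ is a standard Gaussian $k\times d$ matrix. Since $M$ has rank $k$, the last term has norm $\tilde O(\sqrt{k/(\beta\Delta^2g)})=\tilde O(\sqrt p)$. Thus $\|R_u\|\le2$, and $R_2^\top R_3=\theta\Pi+E$ with $E$ negligible. Moreover,

$$\|F_u\|^2=\tilde O\Big(\frac1{\beta\Delta^2}+\frac1{s\beta^2m_0}\Big)=\tilde O(k'/k),$$

by (2) and the identity $s\beta^2m_0=s\alpha\beta\,k/k'$.

*The score.* We have

$$\hat O_{zz'}=\langle R_2W_z+F_2\eta_z,\ R_3W_{z'}+F_3\eta_{z'}\rangle .$$

The vectors $W_z,W_{z'},\eta_z,\eta_{z'}$ are independent of one another and of the matrices $R_u,F_u$. Each of the two cross terms is conditionally a centered Gaussian with standard deviation $\tilde O(\sqrt{k'}\sqrt{k'/k})=\tilde O(\sqrt p)$. By (G3), the term $\eta_z^\top F_2^\top F_3\eta_{z'}$ is $\tilde O(\sqrt k\cdot k'/k)=\tilde O(\sqrt p)$. The remaining term equals $\theta(O_{zz'}-p)+W_z^\top EW_{z'}$, and Lemma 3 finishes the proof. ∎

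**Lemma 5.** *If $m_0\ge\Lambda$ and $p\le1/\Lambda$, then w.h.p. Step 3, run on the overlap graph, records exactly $\mathcal Z_1,\dots,\mathcal Z_k$.*

*Proof.* Note that $2\le t\le L$ and $p^t\le p/k$. Chernoff bounds give the following, for a negligible $\delta$.

- (i) Every $|\mathcal Z_r|$ lies in $[0.99m_0,1.01m_0]$.
- (ii) Any two devices share at most $L^2$ clusters.
- (iii) For all $z$ and $r$, at most $\delta m_0$ members of $\mathcal Z_r$ share with $z$ a cluster other than $r$.

For (iii), condition on the labels of $z$. Each other device is counted with probability at most $(k'/k)p$, so the expected number of such devices is at most $pm_0$. Taking $z\in\mathcal Z_{r'}$ in (iii) shows that $|\mathcal Z_r\cap\mathcal Z_{r'}|\le\delta m_0$ for $r\ne r'$.

Let $\mathcal R(\tau)$ be the set of clusters held by every member of $\tau$. Then $N(\tau)$ contains $\bigcup_{r\in\mathcal R(\tau)}\mathcal Z_r$. Call its other members *extra*. Condition on labels for $\tau$ that satisfy (ii). An extra device $z\notin\tau$ is of one of two kinds.

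- It holds no cluster that is shared by two members of $\tau$. Then $t$ distinct slots of $z$ meet the $t$ members. This has probability at most $(k'\cdot k'/k)^t=p^t$.
- It holds one of the at most $t^2L^2$ shared clusters. Some member of $\tau$ lacks that cluster, and a different slot of $z$ meets the first such member. This has probability at most $t^2L^2(k'/k)p$.

So the number of extra devices outside $\tau$ is binomial with mean $\tilde O(pm_0)$. Including the members of $\tau$, there are at most $0.01m_0$ extra devices, except with probability $\exp(-\Omega(m_0))$. There are at most $Z^t\le\exp(L^2)$ sets $\tau$, so w.h.p. this holds for all of them.

Consequently, $\tau$ passes the size test exactly when $|\mathcal R(\tau)|=1$. Suppose $\mathcal R(\tau)=\{r\}$. A member of $\mathcal Z_r$ has at least $0.99m_0$ neighbors in $N(\tau)$. By (iii), any other device has at most $(\delta+0.01)m_0$. The recorded set is therefore $\mathcal Z_r$.

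Finally, every $r$ arises in this way. By (i) and (iii), some two members of $\mathcal Z_r$ share only $r$, and we may add any $t-2$ further members of $\mathcal Z_r$. ∎

**Lemma 6.** *Under the hypotheses of Theorem 2(b), w.h.p. Step 4, run with the sets $\mathcal Z_r$, labels every point correctly.*

*Proof.* Condition on all labels. Fix a point $i$ on device $z$ and a cluster $r$ held by $z$. Let $w=\sum_{z'\in\mathcal Z_r\setminus\{z\}}W_{z'}$. By (i) and (iii), $w_r\ge0.9m_0$, and $w_{r'}/m_0$ is negligible for $r'\ne r$. Also $|w|^2\le|w|_1|w|_\infty=\tilde O(k'm_0^2)$.

Let $\lambda=\Delta^2/d$. The coordinates of $A_i$ have variance $1+\lambda$, and those of $\nu_r^{(z)}$ have variance at most $2m_0+\lambda\beta|w|^2$. Their noise terms are independent, since $\nu_r^{(z)}$ omits device $z$. By (G1),

$$\frac{\langle A_i,\nu_r^{(z)}\rangle}{\sqrt\beta\Delta^2m_0}=\frac{w_{c_i}}{m_0}\pm\tilde O(\sqrt\psi),\qquad\psi=\frac{(1+\lambda)(1/\gamma+\lambda k')}{s}.$$

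If $\lambda\le1$, then $\psi\le2/(s\gamma)+2k'/\Delta^2\le4\Lambda^{-1/2}$. If $\lambda>1$, then $s=d\lambda^2$ and $\gamma\ge1$ give $\psi\le4k'/d\le4p$. So the normalized score is at least $0.8$ for $r=c_i$ and is $o(1)$ otherwise. ∎

Lemmas 4–6 prove Theorem 2.

### A.3 Low-Degree Lower Bounds (Theorems 3 and 4(b))

Cumulants are multilinear and have the following properties.

- **(C1)** $\kappa(X_1,\dots,X_q)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\mathbb E\prod_{j\in B}X_j$, where $\pi$ ranges over partitions of $[q]$. Moreover, $\sum_\pi(|\pi|-1)!\le q^q$.
- **(C2)** A cumulant vanishes if its arguments split into two nonempty independent families.
- **(C3)** $\kappa(X_1,\dots,X_q)=\sum_\pi\kappa\big(\kappa((X_j)_{j\in B}\mid b):B\in\pi\big)$ for any random variable $b$ (Brillinger, 1969).

Let $K_{ii'}=\epsilon_i\epsilon_{i'}\mathbf 1\{c_i=c_{i'}\}$, where all $\epsilon_i=1$ in a random network. For $\mathbf i\in[n]^{2e}$, put

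$$\kappa(\mathbf i)=\kappa(x,K_{i_1i_2},\dots,K_{i_{2e-1}i_{2e}}),\qquad S_e=\sum_{\mathbf i}\kappa(\mathbf i)^2 .$$

**Lemma 7.** *For any law of the labels and signs that is independent of the Gaussian centers,*

$$\mathrm{Corr}_D^2\le(\mathbb Ex)^2+\sum_{1\le e\le D/2}s^eS_e .$$

*Proof.* Given the labels and signs, $x$ is constant and the signal $\Theta$ is a centered Gaussian matrix, with

$$\operatorname{Cov}(\Theta_{iu},\Theta_{i'u'})=(\Delta^2/d)\,K_{ii'}\mathbf 1\{u=u'\}.$$

By (C3), the tensor of cumulants of order $j$ in Lemma 1 vanishes for odd $j$. For $j=2e$, it is a sum of $(2e-1)!!$ tensors, one for each pairing of the $2e$ positions. Each has squared Frobenius norm $(\Delta^2/d)^{2e}d^eS_e=s^eS_e$. Now use the triangle inequality and $((2e-1)!!)^2\le(2e)!$. ∎

Let $q=e+1$, so that $2q\le D+2$. View $\mathbf i$ as a multigraph with $q$ edges. Edge $0$ is $\{1,2\}$ and carries $X_0=x$. Edge $j\ge1$ is $\{i_{2j-1},i_{2j}\}$ and carries $X_j=K_{i_{2j-1}i_{2j}}$. In both models, $|X_j|$ is at most the indicator that the endpoints of edge $j$ have the same label $c$.

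The next lemma says that each further device costs a factor $1/k$, while each further point on a device already used costs a factor $1/k'$.

**Lemma 8.** *If the multigraph has $v$ points, lying on $w$ devices, then in both models*

$$|\kappa(\mathbf i)|\le(2q)^{7q}\,k^{-(w-1)}\,k'^{-(v-w)} .$$

*Proof.* For a nonempty set $B$ of edges, let $V_B$ be its set of endpoints. Call a partition of a set of points *local* if each block lies on one device. For a local partition $\sigma$ of $V_B$, let $f_B(\sigma)$ be the cumulant of $(X_j)_{j\in B}$ when the blocks of $\sigma$ receive independent uniform labels in $[k]$, with signs drawn as in the model. The cumulant of $(X_j)_{j\in B}$ given the slot choices $b$ is then $f_B(\sigma_b)$, where $\sigma_b$ groups the points by device and slot.

Contract the blocks of $\sigma$ in the graph with edge set $B$. If the result is disconnected, then $f_B(\sigma)=0$ by (C2). Otherwise it has a spanning tree with $|\sigma|-1$ edges. Any $j$ edges of this tree all join equal labels with probability $k^{-j}$. So every product of moments in (C1) is at most $k^{-(|\sigma|-1)}$ in absolute value, and

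$$|f_B(\sigma)|\le q^{|B|}k^{-(|\sigma|-1)}.$$

Let $I_\rho$ be the indicator that $b$ is constant on each block of $\rho$. Möbius inversion in the refinement order gives

$$f_B(\sigma_b)=\sum_{\rho\text{ local}}g_B(\rho)I_\rho,\qquad g_B(\rho)=\sum_{\sigma\le\rho}\text{Möb}(\sigma,\rho)f_B(\sigma).$$

The Möbius function of the partition lattice satisfies $\sum_{\sigma\le\rho}|\text{Möb}(\sigma,\rho)|\le\prod_{R\in\rho}|R|^{|R|}\le(2q)^{2|B|}$. A refinement $\sigma$ of $\rho$ has $|\sigma|\ge|\rho|$. Hence

$$|g_B(\rho)|\le(2q)^{3|B|}k^{-(|\rho|-1)}.\tag{3}$$

By (C3) and multilinearity,

$$\kappa(\mathbf i)=\sum_\pi\ \sum_{(\rho_B)_{B\in\pi}}\ \prod_{B\in\pi}g_B(\rho_B)\cdot\kappa(I_{\rho_B}:B\in\pi).$$

This sum has at most $q^q(2q)^{2q}$ terms. Fix one, and let $\rho$ be the finest partition of all $v$ points in which every block of every $\rho_B$ stays together. It is local, so $|\rho|\ge w$.

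The equalities imposed by the $I_{\rho_B}$ contain a forest with $v-|\rho|$ edges. Applying the forest argument above to the slot choices gives

$$|\kappa(I_{\rho_B}:B\in\pi)|\le q^qk'^{-(v-|\rho|)}.$$

By (C2), this cumulant vanishes unless the sets $V_B$ form a connected hypergraph. Suppose they do. For each $B$ in turn, merge the blocks of $\rho$ that meet $V_B$, of which there are at most $|\rho_B|$. At the end a single block remains, so $\sum_B(|\rho_B|-1)\ge|\rho|-1$.

By (3), the term is therefore at most $(2q)^{3q}q^qk^{-(|\rho|-1)}k'^{-(v-|\rho|)}$ in absolute value. Since $|\rho|\ge w$ and $k\ge k'$, the lemma follows. ∎

*Proof of Theorems 3(a) and 4(b).* Fix $v$ and $w$. We specify $\mathbf i$ by choosing the $w-2$ further devices, the $v-2$ further points, and the sequence itself. The number of choices is at most

$$Z^{w-2}(wm)^{v-2}v^{2e}\le(2q)^{4e}Z^{w-2}m^{v-2}.$$

There are at most $(2q)^2$ pairs $(v,w)$, and $14q+4e+2\le34e$. So Lemma 8 gives

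$$S_e\le(D+2)^{34e}k^{-2}\max\ \alpha^{w-2}\beta^{v-w},$$

where the maximum is over sequences with $\kappa(\mathbf i)\ne0$.

Different devices have independent labels. By (C2), the multigraph must therefore be connected after each device is contracted, so $w-2\le e$. Clearly $v-2\le2e$. With $j=w-2$, we obtain

$$\alpha^{w-2}\beta^{v-w}\le\alpha^j(1+\beta)^{2e-j}\le\big[(1+\beta)(1+\alpha+\beta)\big]^e .$$

Thus $s^eS_e\le\zeta_1^e/k^2$, and Lemma 7 proves Theorem 3(a).

In a mirrored network, flip the sign of a point $i\notin\{1,2\}$. This preserves the law and multiplies $\kappa(\mathbf i)$ by $-1$ for each occurrence of $i$. So if $\kappa(\mathbf i)\ne0$, each such point occurs an even number of times, and $v-2\le e$. Then $\alpha^{w-2}\beta^{v-w}\le(1+\alpha+\beta)^e$, which proves Theorem 4(b). ∎

*Proof of Theorem 3(b).* Letting the polynomial depend on $a$ can only lower its error. It therefore suffices to bound $\mathrm{Corr}_D^2$ given $a$, and then average. Given $a$, the labels $c_i$ are independent. Put

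$$\phi_{ir}=\Pr(c_i=r\mid a),\qquad\bar x=\sum_r\phi_{1r}\phi_{2r},\qquad Q=\max_r\sum_i\phi_{ir}^2 .$$

W.h.p. each label fills at most $2m_0$ slots in total and at most $L^2$ slots on any device. In that case $Q\le2L^2\beta m_0=2L^2\gamma$.

Fix the pattern of equalities among $1,2,i_1,\dots,i_{2e}$. There are at most $(2q)^{2e}$ patterns. By (C2), we may assume that the multigraph is connected, so $v-2\le e$. Choose a spanning tree that contains edge $0$.

A partition $\pi$ of the edges cuts this tree into subtrees, namely the components formed by the tree edges within each block. Since $0\le X_j\le1$, dropping the other edges can only increase the moments in (C1). Hence

$$\kappa(\mathbf i)^2\le q^{2q}\sum_\pi\prod_T\Big(\sum_r\prod_{i\in T}\phi_{ir}\Big)^2,$$

where $T$ ranges over the vertex sets of the subtrees determined by $\pi$.

Now sum over the $v-2$ free points, dropping the requirement that they be distinct. Root each subtree that does not contain edge $0$ at its vertex nearest to that edge. Treat these subtrees in decreasing order of the depth of their roots. For a subtree with root $i_0$ and $j$ other vertices, summing over those vertices gives

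$$\sum_{r,r'}\phi_{i_0r}\phi_{i_0r'}\Big(\sum_i\phi_{ir}\phi_{ir'}\Big)^j\le Q^j,$$

by Cauchy–Schwarz. In the same way, the subtree containing edge $0$ gives at most $\bar x^2Q^j$ if it has $j$ free vertices. Altogether,

$$S_e\le(2q)^{2e}q^{3q}\,\bar x^2(1+Q)^e\le\bar x^2\big[(D+2)^8(1+Q)\big]^e .$$

By Lemma 7, the conditional value of $\mathrm{Corr}_D^2$ is at most $(1+2\zeta_2)\bar x^2$ when $Q\le2L^2\gamma$. It is always at most $1$. Averaging over $a$ proves the first claim.

Finally, $\bar x$ is an average of $k'^2$ pairwise independent indicators with mean $1/k$. So $\mathbb E\bar x^2\le1/k^2+1/(kk'^2)\le2/(kk'^2)$. ∎

### A.4 Balanced Networks (Theorem 4(a))

Up to logarithms, the rate in the next lemma is that of Giraud and Verzelen (2019). We include a proof with the failure probability that we need.

**Lemma 9.** *Consider $h\le d$ points from at most $k_0\le h$ unit-variance Gaussian clusters, with separation at least $\Delta$ and at least $h/(2k_0)$ points each. If $\Delta^4\ge\Lambda dk_0^2/h$, they can be clustered exactly w.h.p. in polynomial time.*

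*Proof.* Split the data into $X_1,X_2,X_3$, with common signal $\Theta$. Take $P$ from Lemma 2 applied to $X_1$, and let $P'$ project onto the row space of $PX_2$. Note that $\Delta^2\ge\sqrt\Lambda k_0$.

Fix two clusters, and let $\delta$ be the difference of their centers. Let $u$ be the difference of their indicator vectors, each divided by its cluster size. Then $\Theta^\top u=\delta$ and $|u|^2\le4k_0/h$. The vector

$$v=X_2^\top Pu=\delta-\Theta^\top(I-P)u+\sqrt3G_2^\top Pu$$

lies in the range of $P'$. By Lemma 2, the middle term has squared norm $\tilde O(k_0\sqrt{d/h})=\tilde O(\Lambda^{-1/2})\Delta^2$. Given $P$, the last term is a spherical Gaussian with variance at most $12k_0/h$. Hence $\langle v,\delta\rangle\ge|\delta|^2/2$ and $|v|^2=\tilde O(|\delta|^2+dk_0/h)$. It follows that

$$|P'\delta|^2\ge\frac{\langle v,\delta\rangle^2}{|v|^2}\ge\frac{\sqrt\Lambda\,k_0}{\tilde O(1)} .$$

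The noise in $X_3$ is independent of $P'$, so each of its projected rows has squared norm $\tilde O(k_0)$. Two points are therefore in the same cluster exactly when their projected rows in $X_3$ are at squared distance at most $\Lambda^{1/4}k_0$. ∎

*Proof of Theorem 4(a).* If $u\sim N(\delta,\sigma^2I_d)$, then

$$|u|^2-d\sigma^2=|\delta|^2\pm\tilde O(\sigma|\delta|+\sigma^2\sqrt d).$$

When $\sigma^2\le4\sqrt{s/\Lambda}$, comparing this statistic with $\Delta^2/2$ distinguishes $\delta=0$ from $|\delta|\ge\Delta$. There are three cases.

- If $s\ge\Lambda$, apply this test to the difference of every pair of points.
- If $s\ge\Lambda/\alpha$, apply Lemma 9 to the pooled data.
- If $s\ge\Lambda/\beta$, apply Lemma 9 on each device, and send the local means and cluster sizes to the server. A difference of two true local means has $\sigma^2\le4/\ell$, and $s\ge\Lambda/\ell^2$. So the test merges the local clusters correctly. ∎

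### A.5 The Statistical Limit (Proposition 1)

*Proof.* Reveal $a$ and the labels $c_{-1}$ of all points other than point 1. W.h.p. the cluster of point 1 has other members, so exact recovery then determines $c_1$. Given $(a,c_{-1})$, the label $c_1$ is independent of the other rows $A_{-1}$. Therefore

$$I(c_1;A\mid a,c_{-1})\le I(A_1;a,c,A_{-1}).$$

Let $\lambda=\Delta^2/d$, and let $N$ be the number of other points in the cluster of point 1. The vector $A_1$ is a spherical Gaussian with variance $1+\lambda$. Given $(a,c,A_{-1})$, it is a spherical Gaussian with variance $1+\lambda/(1+\lambda N)$. So the mutual information is at most

$$\frac d2\,\mathbb E\log(1+\lambda^2N)\le\frac s2\,\mathbb EN\le\frac s2\Big(\frac nk+\ell\Big)\le\frac{sn}k=o(1).$$

By Pinsker's inequality, any guess of $c_1$ is correct with probability at most $\mathbb E\max_r\phi_{1r}+o(1)$. Finally,

$$\mathbb E\max_r\phi_{1r}\le\Big(\mathbb E\sum_r\phi_{1r}^2\Big)^{1/2}=\Big(\frac1{k'}+\frac{1-1/k'}k\Big)^{1/2}\le\sqrt{5/8}<0.8 .$$

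∎
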